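# Input Limits Restore the Curse of Dimensionality in Reward-Free Kernel World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel world model learns the generator of a controlled diffusion once and reuses it for many rewards. Recent analysis gives such models a convergence rate that does not involve the state dimension $d$, under a source condition and a bound on the kernel norm of the value iterates. We determine what is achievable when an input limit is active. For every uniformly elliptic control-affine system with bounded smooth coefficients, box constraints and an effective input, there are arbitrarily small $d$-parameter families of smooth rewards whose value functions have Kolmogorov $N$-width of exact order $N^{-9/(2d)}$. No kernel, sampling design or regularization improves on this rate, for almost every reward in the family. A twice differentiable kernel can contain these value functions if and only if $d\le4$, and the best exponent for the generator error is then $5/(2d)$. Even for one reward, a kernel that contains the value function has source exponent at most $5/9$, whereas the existing rate requires an exponent above $1$.

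**Index Terms.** Kolmogorov widths, learning for control, lower bounds, reinforcement learning, stochastic optimal control.

## I. INTRODUCTION

Motors, valves and control surfaces have limits, and a good controller often reaches them. Objectives also change as weights are retuned and targets are moved. A model learned from offline data should therefore serve a range of rewards under input constraints.

Hoischen et al. [1] propose such a model. Their algorithm, O-CTRL, regresses the controlled generator in a reproducing kernel Hilbert space (RKHS) from $N$ drift measurements. Once a reward is given, it solves the Hamilton–Jacobi–Bellman (HJB) equation in the span of the $N$ kernel sections. They bound the learning error by a multiple of the generator error $\delta$ and obtain the rate $N^{-\alpha/(2(\alpha+\beta))}$. Here $\alpha\in(1,2]$ is a source exponent and $\beta\in(0,1]$ describes spectral decay, so the rate is faster than $N^{-1/4}$ in every dimension. They ask for lower bounds that would identify the intrinsic obstacles.

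We identify one such obstacle and compute its size. The fourth derivatives of the value function jump across the surface where an input saturates. A change of reward shifts and tilts this surface, so a subspace chosen before the reward must resolve all its positions and orientations. We prove that no subspace does so at a better rate than a high-order grid.

**Contributions.**

1. We prove that $N^{-9/(2d)}$ is the optimal value error of a reward-free $N$-dimensional representation. The lower bound holds system by system, even when the dynamics are known. With two coupled inputs and bounded learned costates, the policy also loses at least a multiple of $N^{-7/d}$ in return.
2. We show that one RKHS can contain the value functions exactly when $d\le8$. With the differentiability needed for generator learning, the threshold is $d\le4$, and the optimal exponent for $\delta$ is $5/(2d)$.
3. We show that $\alpha\le5/9$ for every universal kernel containing one such value function. This is sharp for $d\le4$.

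The guarantees of [1] are conditional, and these results do not contradict them. They show that the conditions behind the rate exclude transversal saturation, and that for $d\ge18$ the rate itself then fails.

**Organization of the paper.** Section II reviews earlier work and Section III fixes the setting. Section IV introduces the reward families. Section V gives the sharp rates, and Section VI treats the assumptions on the RKHS. Full proofs are in the appendix.

## II. LITERATURE REVIEW

### A. KERNEL WORLD MODELS AND CONTINUOUS-TIME RL

The method of [1] extends [2] and takes its statistical assumptions from Koopman operator regression [3]. Unboundedness of the generator is a recognized difficulty. The resolvent is learned instead in [4], while [5] restricts attention to bounded operators. Recent model-free guarantees for diffusions include [6], [7]. In discrete time, Long and Han [8] derive a curse of dimensionality for kernel reinforcement learning (RL) from distribution mismatch. Our bounds hold on the sampling distribution itself, with exact data and finitely many reward parameters.

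### B. LOWER BOUNDS FOR LINEAR APPROXIMATION

The closest results concern ridge functions. Barron [9] showed that a fixed basis cannot efficiently approximate ridges of unknown orientation. Siegel and Xu [10] obtained the width exponent $(2q+1)/(2d)$ for the functions $(w\cdot x-b)_+^q$, and Wu and Long [11] related such widths to kernel spectra. Our exponents are those of [10] with $q=2,3,4$, and the underlying mechanism is the same. Those results concern explicit functions with flat singular sets. Here the singular sets are curved, are determined by a nonlinear equation, and have limited regularity in the parameters.

In model reduction, moving jumps are known to make widths decay slowly [12], whereas holomorphic parameter dependence gives fast decay [13]. Obstructions to embedding whole smoothness classes in an RKHS are studied in [14]. We know of no earlier sharp width for HJB solutions with input constraints.

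### C. ANALYTICAL TOOLS

Our nondegeneracy condition is the rotational curvature of Phong and Stein [15]. Lemma B.1 replaces Hörmander's oscillatory integral estimate [16] for phases that are only $C^{1,1}$. Its proof borrows the factorization idea of butterfly algorithms [17]. The regularity bound uses the fact that truncation preserves bounded variation of the gradient [18].

## III. PRELIMINARIES

**Notation.** Let $\Omega=(0,1)^d$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. The spaces $C_b^t$ and $H^t$ are the bounded Hölder and Sobolev spaces on $\mathbb R^d$. The Besov space $B^t=B^t_{2,\infty}(\mathbb R^d)$ has norm $\|w\|_{L^2}+\sup_{K\ge1}K^t\|\hat w\|_{L^2(|\xi|>K)}$. A function is $C^{1,1}$ if its gradient is Lipschitz. The Matérn kernel of order $y>d/2$ has RKHS $H^y$, and it is of class $C^{2,2}$ when $y>2+d/2$. Lebesgue measure is written $|\cdot|$. Constants $c,C>0$ may depend on the system and the reward family, but not on $N$, the reward parameter or the approximating subspace.

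### A. CONTROLLED DIFFUSIONS WITH INPUT LIMITS

Consider
$$dX_t=\Big(f(X_t)+\sum_{j=1}^m g_j(X_t)a_{j,t}\Big)dt+\Sigma(X_t)\,dW_t,\qquad a_t\in[-1,1]^m,$$
with running reward $r(x)-\frac12\sum_jR_ja_j^2$, weights $R_j>0$ and discount $\rho>0$. This is the saturated-feedback case of [1, Sec. IV].

**Assumption III.1 (Dynamics).** The coefficients are smooth, and they and all their derivatives are bounded. Moreover $\Sigma\Sigma^\top\succeq\epsilon_0I$ for some $\epsilon_0>0$, and some $g_j$ is not identically zero on $\Omega$.

This assumption is in force throughout, except in Example VI.3. Put $\mathcal A=f\cdot\nabla+\frac12\operatorname{Tr}(\Sigma\Sigma^\top\nabla^2)$, $\mathcal B_j=g_j\cdot\nabla$, $b_j=g_j/R_j$, and
$$D(t)=\max_{|a|\le1}\big(at-\tfrac12a^2\big)=\tfrac12t^2-\tfrac12(|t|-1)_+^2 .$$
For $r\in C_b^1$, the optimal value function $V$ is the unique bounded classical solution [19] of
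$$\rho V-\mathcal AV-\sum_jR_jD(u_j)=r,\qquad u_j=b_j\cdot\nabla V. \tag{1}$$
We call $u_j$ a costate. The optimal input is $D'(u_j)$, the costate clipped to $[-1,1]$.

### B. KERNEL WORLD MODELS

The data are $N$ states $x_i$, together with actions and exact drifts. Errors are measured in $L^2(\Omega)$, which is equivalent to $L^2_\mu$ for any density $\mu$ on $\Omega$ that is bounded above and below.

Let $k$ be a kernel with RKHS $\mathcal H$. Ridge regression in $\mathbb R^{1+m}\otimes\mathcal H$ gives operators $\widehat A$ and $\widehat B_j$ [1, Sec. V]. Up to a constant factor, their error is
$$\delta=\|\mathcal A-\widehat A\|_{\mathcal H\to L^2}+\sum_j\|\mathcal B_j-\widehat B_j\|_{\mathcal H\to L^2}.$$
The ranges of these operators lie in $\operatorname{span}\{k(\cdot,x_i)\}$, and so do the value and costates returned by O-CTRL.

We say that $k$ *realizes* a reward if its value function agrees on $\Omega$ with an element of $\mathcal H$ plus a constant. The end-to-end theorem of [1, Sec. VII] assumes that the value iterates are bounded in $\mathcal H$ uniformly in $N$. If they also converge to $V$ modulo constants, weak compactness shows that $k$ realizes the reward.

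### C. PROBLEM STATEMENT

We ask three questions, each over all kernels.

- **(Q1) Accuracy:** How fast can the error decrease if one model serves a family of rewards?
- **(Q2) Realizability:** When can one kernel realize the family, and how small can $\delta$ then be?
- **(Q3) Source condition:** Which exponents $\alpha$ are compatible with realizability?

## IV. SWITCHING SURFACES

**Definition IV.1.** A point $x_0\in\Omega$ is a *switching point* of a reward if, after relabeling the inputs,
$$|u_1(x_0)|=1,\qquad \nabla u_1(x_0)\ne0,$$
and each $j$ satisfies either $|u_j(x_0)|\neq1$ or $b_j=\pm b_1$ near $x_0$. The point is *coupled* if also $|u_2(x_0)|<1$ and $b_2\cdot\nabla u_1(x_0)\ne0$.

Thus one input, possibly duplicated, reaches its limit transversally. Let $r_0,\dots,r_d\in C_b^3$, let $x_0$ be a switching point of $r_0$, and set
$$r_\theta=r_0+\theta_1r_1+\dots+\theta_dr_d .$$
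Write $V_\theta$ for the value function and put $v(x,\theta)=|u_1(x,\theta)|-1$. We call $(r_\theta)$ a *tilting family* if
$$\det\begin{pmatrix}0&\nabla_\theta v^\top\\ \nabla_xv&\nabla_x\nabla_\theta^\top v\end{pmatrix}\ne0\quad\text{at }(x_0,0). \tag{2}$$
These derivatives exist by Lemma A.1. Condition (2) says that the parameters move the position and the normal of the surface $\{v=0\}$ independently. The next result shows that this is the typical case.

**Proposition IV.2.** Let $\mathcal R\subset C_b^3$ be a linear space whose $C_b^1$-closure contains $C_c^\infty$.

(a) Some reward in $\mathcal R$ has a switching point. The point can be chosen coupled if two of the $g_j$ are linearly independent somewhere in $\Omega$.

(b) If $r_0\in C_b^3$ has a switching point, then (2) holds for a $C_b^3$-open and dense set of $(r_1,\dots,r_d)\in\mathcal R^d$.

One may take for $\mathcal R$ the band-limited Schwartz functions, which belong to every Gaussian and Matérn RKHS. The rewards can therefore be real analytic.

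## V. SHARP RATES FOR REWARD-FREE REPRESENTATIONS

We treat three targets together, indexed by the order of the derivative that jumps:
$$Y^{(4)}=V,\qquad Y^{(3)}=u_2,\qquad Y^{(2)}=\mathcal AV .$$

**Theorem V.1 (Lower bound).** Let $(r_\theta)$ be a tilting family and let $U\subset\Omega$ be a neighborhood of $x_0$. Let $q\in\{2,4\}$, or let $q=3$ and $x_0$ be coupled. Every sufficiently small neighborhood $\Theta$ of $0$ has the following property. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $N\ge1$ and all subspaces $E\subset L^2(U)$ of dimension at most $N$,
$$\Big|\Big\{\theta\in\Theta:\ \operatorname{dist}_{L^2(U)}\big(Y^{(q)}_\theta,E\big)\le c_\varepsilon N^{-\frac{2q+1}{2d}}\Big\}\Big|\le\varepsilon. \tag{3}$$

*Proof sketch.* A linear filter of norm $O(K^q)$, the same for all $\theta$, turns $Y^{(q)}_\theta$ into a layer of unit height and width $1/K$ around the switching surface. By (2), these layers behave like $K^d$ orthogonal vectors of norm $K^{-1/2}$. A subspace of much smaller dimension misses most of them. The proof is in Appendix C.

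The matching upper bound needs no transversality.

**Theorem V.2 (Upper bound).** Let $r$ range over a bounded subset of $C_b^3$, and let $\chi\in C_c^\infty$. Then $\chi Y^{(q)}$ is bounded in $B^{q+1/2}$. If $k$ is a Matérn kernel of order $y>\max\{9/2,\,1+d/2\}$ and the states have sufficiently small fill distance $h$ in $\Omega$, then
$$\operatorname{dist}_{L^2(\Omega)}\big(Y^{(q)},\operatorname{span}\{k(\cdot,x_i)\}\big)\le Ch^{q+1/2}.$$

A grid has $h\asymp N^{-1/d}$. The two theorems therefore determine the Kolmogorov width of every tilting family:
$$\inf_{\dim E\le N}\ \sup_{\theta\in\Theta}\ \operatorname{dist}_{L^2(\Omega)}(V_\theta,E)\ \asymp\ N^{-9/(2d)}. \tag{4}$$

To answer (Q1), define a *reward-free span method* as any procedure that selects a space $E_N$ of dimension $O(N)$ without knowing $\theta$, and then returns a value $\widehat V_\theta\in E_N$ and costates $\widehat u_{j,\theta}\in E_N$. Its policy $\widehat\pi_\theta$ has components $D'(\widehat u_{j,\theta})$. This covers O-CTRL for every data-dependent kernel, regularization, time step, stopping rule and smoothing of $D$. Adding $1,r_0,\dots,r_d$ to $E_N$ also covers errors modulo constants and the reward-augmented kernel of [1, Sec. VII].

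**Corollary V.3.** Let $(r_\theta)$ be a tilting family and let $\Theta$ be small. Every reward-free span method has the following properties.

(a) For every dataset, $\sup_{\theta\in\Theta}\|\widehat V_\theta-V_\theta\|\ge cN^{-9/(2d)}$.

(b) For any law of the datasets and almost every fixed $\theta\in\Theta$, the error $\|\widehat V_\theta-V_\theta\|$ is not $o_{\mathbb P}(N^{-9/(2d)})$.

(c) If $x_0$ is coupled and $|\widehat u_{2,\theta}|\le M$ on $\Omega$ for all $\theta$, then the true return $V_\theta^{\widehat\pi}$ of $\widehat\pi_\theta$ satisfies
$$\sup_{\theta\in\Theta}\ \inf_{x\in\Omega}\big(V_\theta(x)-V_\theta^{\widehat\pi}(x)\big)\ge c_MN^{-7/d}.$$

For $d\ge18$, part (b) excludes every rate $N^{-\alpha/(2(\alpha+\beta))}$ with $\alpha>1\ge\beta$.

**Remark V.4 (The data are not the obstacle).** Suppose $f$ and the $g_j$ are $\mathbb Z^d$-periodic and $\Sigma$ is known. Measure the drift on a uniform grid in $\Omega$, with the actions $0,e_1,\dots,e_m$ at each state. We call this the *grid design*. Trigonometric interpolation recovers $f$ and $g_j$ with uniform error $O(N^{-s})$ for every $s$. By the maximum principle, the value function of the interpolated model has error of the same order. Its projection onto the span in Theorem V.2 attains (4). The whole loss therefore comes from the fixed span.

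## VI. REALIZABILITY AND THE SOURCE CONDITION

We now answer (Q2). A kernel *realizes a family* if it realizes $r_\theta$ for a set of $\theta\in\Theta$ of positive measure. No uniform norm bound is required.

**Theorem VI.1 (Dimension thresholds).** Let $(r_\theta)$ be a tilting family and let $\Theta$ be small.

(a) Some continuous kernel realizes the family if and only if $d\le8$.

(b) Some $C^{2,2}$ kernel realizes the family if and only if $d\le4$.

(c) For each kernel as in (b), there is $c>0$ such that $\delta\ge cN^{-5/(2d)}$ for every dataset and regularization. Conversely, let $d\le4$ and $2+d/2<y<9/2$. The Matérn kernel of order $y$ realizes every reward in $C_b^3$. With the grid design and sufficiently small regularization, it gives $\delta\le CN^{-(y-2)/d}$.

Hence a value bound proportional to $\delta$ stays a factor $N^{2/d}$ above (4), however the kernel is chosen.

For (Q3), let $\eta$ be the state–action distribution. Let $S:\mathbb R^{1+m}\otimes\mathcal H\to L^2_\eta$ be the inclusion, and define $\mathcal G:\mathcal H\to L^2_\eta$ by $\mathcal Gw=\mathcal Aw+\sum_ja_j\mathcal B_jw$. The source condition of [1] is
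$$S^*\mathcal G\mathcal G^*S\preceq C\,(S^*S)^{1+\alpha}. \tag{RC}$$
We say that $\eta$ *has coverage* if its state marginal has a density on $\Omega$ bounded above and below, its actions are bounded, and $\mathbb E[(1,a)(1,a)^\top\mid x]\succeq cI$.

**Theorem VI.2 (Source exponent).** Let $\eta$ have coverage, let $k\in C^{2,2}$, and let $\mathcal H$ be dense in $L^2(\Omega)$. If $k$ realizes a reward in $C_b^3$ that has a switching point, then (RC) implies $\alpha\le5/9$. For $d\le4$, every $\alpha\in(0,5/9)$ is attained by a Matérn kernel that realizes all rewards in $C_b^3$.

Here the kernel may be tailored to both the system and the reward. In particular, bounded iterates, convergence to $V$, and (RC) with $\alpha>1$ cannot hold together in the presence of a switching point. The condition can also fail without input limits.

**Example VI.3 (Linear benchmark).** The Ornstein–Uhlenbeck system of [1, Sec. VIII] has $\mathcal A=-x\partial+\epsilon\partial^2$ and $\mathcal B=\partial$, with data on a bounded interval $\Omega$. Under coverage, no $C^{2,2}$ kernel with dense RKHS satisfies (RC) with $\alpha\ge1$.

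Indeed, by (12) below and the closed graph theorem, both operators would be bounded on $\mathcal H|_\Omega$. The identity $\mathcal A\mathcal B^n-\mathcal B^n\mathcal A=n\mathcal B^n$ gives $n\|\mathcal B^n\|\le2\|\mathcal A\|\|\mathcal B^n\|$ in operator norm, as in Wielandt's argument [20]. Thus $\mathcal B^n=0$ for large $n$. Then $\mathcal H|_\Omega$ consists of polynomials of bounded degree and is not dense.

## VII. CONCLUSION

An active input limit fixes the best rate of a reward-free kernel world model at $N^{-9/(2d)}$. It also restricts realizability by differentiable kernels to four dimensions, and the source exponent to $5/9$. Faster rates require a value representation that depends on the reward or has many more degrees of freedom than there are samples. The dynamics can still be learned without the reward, as Remark V.4 shows.

**Limitations and Open Questions**

*Algorithm.* We prove that the rate (4) is attained in the sample span. We do not prove that the O-CTRL iteration attains it.

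*Policies.* The bound on the return uses a second input and bounded learned costates. We make no claim about policies for single-input systems.

*Setting.* We assume bounded coefficients and box constraints, and we do not track the dependence of constants on $d$ or $\epsilon_0$. The exact width for fewer than $d$ reward parameters remains open.

## APPENDIX

### A. REGULARITY AND DEPENDENCE ON THE REWARD

Fix $\kappa=3/4$. Let $F$ be a bounded continuous vector field, and let $w\in C^2$ be a bounded solution of $(\rho-\mathcal A-F\cdot\nabla)w=z$. The maximum principle and the interior $W^{2,p}$ and Schauder estimates [21], [22] give
$$\|w\|_{C_b^{1+\kappa}}\le C\|z\|_\infty,\qquad \|w\|_{C_b^{2+l+\kappa}}\le C\|z\|_{C_b^{l+\kappa}}\quad(l=0,1). \tag{5}$$
The constants depend on $F$ only through $\|F\|_\infty$ and $\|F\|_{C_b^{l+\kappa}}$, respectively. A solution exists when $F,z\in C_b^\kappa$.

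**Lemma A.1.**

(a) On bounded subsets of $C_b^1$, the map $r\mapsto V$ is Lipschitz into $C_b^{2+\kappa}$. It sends bounded subsets of $C_b^3$ to bounded subsets of $C_b^{3+\kappa}$.

(b) For $|\theta|\le1$, each $u_j(x,\theta)$ is jointly $C^{1,1}$, and $\nabla_xu_j$ is jointly $C^1$. The derivative $W_i=\partial_{\theta_i}V_\theta$ solves
$$(\rho-\mathcal A-F_\theta\cdot\nabla)W_i=r_i,\qquad F_\theta=\sum_jg_jD'(u_j). \tag{6}$$

*Proof.* (a) Since $|D(t)|\le|t|$, equation (1) can be read as a linear equation with a bounded drift. Hence $V$ is bounded in $C_b^{1+\kappa}$. Now move $\sum_jR_jD(u_j)$ to the right side and apply (5) with $l=0$. For $r\in C_b^3$, apply it again with $l=1$, using that $D'$ is Lipschitz.

For two rewards, $\tilde V-V$ solves the linear equation with right side $\tilde r-r$ and drift
$$F=\sum_jg_j\int_0^1D'\big(u_j+t(\tilde u_j-u_j)\big)\,dt.$$
This drift is bounded in $C_b^\kappa$, so (5) gives the Lipschitz bound.

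(b) Define $W_i$ by (6), and compare the parameters $\theta$ and $\tilde\theta$. By (a), both $F-F_\theta$ and $F_{\tilde\theta}-F_\theta$ are uniformly $O(|\tilde\theta-\theta|)$. Put $\mathcal L=\rho-\mathcal A-F_\theta\cdot\nabla$. Then
$$\mathcal L\Big(\tilde V-V-\sum_i(\tilde\theta_i-\theta_i)W_i\Big)=(F-F_\theta)\cdot\nabla(\tilde V-V)=O(|\tilde\theta-\theta|^2),$$
$$\mathcal L(\tilde W_i-W_i)=(F_{\tilde\theta}-F_\theta)\cdot\nabla\tilde W_i=O(|\tilde\theta-\theta|).$$
By (5), the map $\theta\mapsto V_\theta\in C_b^1$ is differentiable, with Lipschitz derivatives $W_i$. The $W_i$ are bounded in $C_b^{2+\kappa}$, so by interpolation they are continuous in $\theta$ with values in $C_b^2$. In the same way, $V_\theta$ is continuous with values in $C_b^3$. These facts give (b). ∎

*Proof of Proposition IV.2.* (a) Relabel the inputs and choose a ball in $\Omega$ on which $b_1\ne0$. Shrink it so that each identity $b_j=\pm b_1$ holds either everywhere or nowhere in the ball. At its center $x_0$, choose $p$ with $b_1\cdot p=1$ and with $|b_j\cdot p|\ne1$ whenever $b_j\neq\pm b_1$. This is possible because only finitely many proper affine subspaces of the hyperplane $\{b_1\cdot p=1\}$ are excluded.

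Take $V\in C_c^\infty$ with $\nabla V(x_0)=p$. Its Hessian can be chosen to give $\nabla u_1(x_0)$ any value, and we choose a nonzero one. If $b_1$ and $b_2$ are independent on the ball, we also arrange $|b_2\cdot p|<1$ and $b_2\cdot\nabla u_1(x_0)\ne0$.

Equation (1) now defines a reward $r\in C_c^1$ with a switching point. Approximate $r$ in $C_b^1$ by elements of $\mathcal R$. By Lemma A.1(a), the costates converge in $C_b^1$, so a switching point of the same type persists near $x_0$.

(b) Let $W$ solve (6) at $\theta=0$ with right side $r$, and put
$$Jr=\big(b_1\cdot\nabla W,\ \nabla(b_1\cdot\nabla W)\big)(x_0)\in\mathbb R^{1+d}.$$
By (5), $J$ is continuous on $C_b^\kappa$. Every $W\in C_c^\infty$ arises from a compactly supported Lipschitz $r$, and such an $r$ lies in the $C_b^\kappa$-closure of $\mathcal R$. Since $b_1(x_0)\ne0$, these $W$ produce every vector of $\mathbb R^{1+d}$. Thus $J(\mathcal R)$ is a dense subspace of $\mathbb R^{1+d}$, hence all of it.

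The columns in (2) are the nonzero vector $(0,\nabla_xv)$ and the vectors $\pm Jr_i$. The determinant is therefore a nonzero continuous multilinear form on $\mathcal R^d$. Such a form is nonzero on an open dense set. ∎

*Proof of Theorem V.2.* Let $u=u_j$. Almost everywhere,
$$\partial_i\partial_lD(u)=\big(\mathbf 1_{u>-1}-\mathbf 1_{u\ge1}\big)\partial_iu\,\partial_lu+D'(u)\,\partial_i\partial_lu .$$
The last term is bounded in $C_b^\kappa$. Each indicator is a pointwise limit of functions $\sigma(u)$, with $\sigma$ smooth, nondecreasing and $[0,1]$-valued. For any cutoff $\chi\ge0$,
$$\int\chi\,\sigma'(u)|\nabla u|^2=-\int\sigma(u)\operatorname{div}(\chi\nabla u)\le C .$$
Hence $w=\chi\sigma(u)\partial_iu\,\partial_lu$ is bounded in $W^{1,1}\cap L^\infty$, uniformly in $\sigma$. It follows that
$$\|w(\cdot+z)-w\|_{L^2}^2\le2\|w\|_\infty\|\nabla w\|_{L^1}|z|\le C|z|.$$
This estimate passes to the limit and gives a bound in $B^{1/2}$. So $D(u_j)$, and by (1) also $\mathcal AV$, is locally bounded in $B^{5/2}$.

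The terms of $(\lambda-\mathcal A)(\chi V)$ other than $-\chi\mathcal AV$ have compact support and are bounded in $C_b^{2+\kappa}$. Thus the whole expression is bounded in $B^{5/2}$. For large $\lambda$, the map $\lambda-\mathcal A:H^{t+2}\to H^t$ is an isomorphism for $t=0$ and $t=3$. Real interpolation [23] bounds $\chi V$ in $B^{9/2}$, and hence $\chi u_j$ in $B^{7/2}$.

Let $I$ denote interpolation at the states with the Matérn kernel of order $y>1+d/2$. For small fill distance $h$, the sampling inequality [24] gives
$$\|w-Iw\|\le Ch^y\|w\|_{H^y}. \tag{7}$$
Take $\chi=1$ on $\Omega$ and split $\chi Y^{(q)}$ at frequency $1/h$. The high-frequency part has $L^2$ norm $O(h^{q+1/2})$. The low-frequency part has $H^y$ norm $O(h^{q+1/2-y})$, because $y>q+1/2$. Applying (7) to the latter completes the proof. ∎

### B. AN ORTHOGONALITY ESTIMATE FOR ROUGH PHASES

**Lemma B.1.** Let $X,\Xi\subset\mathbb R^d$ be bounded boxes. Let $\Phi\in C^{1,1}(X\times\Xi)$ be real, with
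$$|\nabla_x\Phi(x,\xi)-\nabla_x\Phi(x,\tilde\xi)|\ge c|\xi-\tilde\xi|,\qquad|\nabla_\xi\Phi(x,\xi)-\nabla_\xi\Phi(\tilde x,\xi)|\ge c|x-\tilde x|. \tag{8}$$
For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $K\ge1$ and all orthogonal projections $P$ of rank at most $N$ on $L^2(X;\mathbb C)$,
$$\int_\Xi\big\|Pe^{iK\Phi(\cdot,\xi)}\big\|_{L^2(X)}^2\,d\xi\le\varepsilon+C_\varepsilon NK^{-d}.$$

*Proof.* Fix a small $\tau>0$ and put $\ell=(\tau/K)^{1/2}$. Partition $X$ and $\Xi$ into grids of boxes $X_a$ and $\Xi_b$, with sides in $[\ell/2,\ell]$ and centers $x_a$ and $\xi_b$. On $X_a\times\Xi_b$, replace $\Phi$ by its first-order Taylor polynomial
$$\tilde\Phi=\Phi(x_a,\xi_b)+p_{ab}\cdot(x-x_a)+p'_{ab}\cdot(\xi-\xi_b).$$
Then $K|\Phi-\tilde\Phi|\le C\tau$.

By (8), the frequencies $(Kp_{ab})_b$ are $c\tau/\ell$-separated for each $a$. The same holds for $(Kp'_{ab})_a$ for each $b$. If $(\zeta_n)$ are frequencies with this separation and $Q$ is a box with sides at most $\ell$, then
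$$\int_Q\Big|\sum_n\gamma_ne^{i\zeta_n\cdot z}\Big|^2dz\le C_\tau\ell^d\sum_n|\gamma_n|^2. \tag{9}$$
To see this, majorize $\mathbf 1_Q$ by a Gaussian of width $\ell$. The resulting Gram matrix has entries of size at most $C\ell^de^{-c\ell^2|\zeta_n-\zeta_{n'}|^2}$, so Schur's test applies.

Define $\mathcal Tw(\xi)=\int_Xe^{-iK\tilde\Phi(x,\xi)}w(x)\,dx$. For $\xi\in\Xi_b$,
$$\mathcal Tw(\xi)=\sum_ae^{-iK\Phi(x_a,\xi_b)}\gamma_{ab}\,e^{-iKp'_{ab}\cdot(\xi-\xi_b)},\qquad\gamma_{ab}=\int_{X_a}e^{-iKp_{ab}\cdot(x-x_a)}w\,dx.$$
Apply (9) on each $\Xi_b$, and then its adjoint form on each $X_a$:
$$\|\mathcal Tw\|^2_{L^2(\Xi)}\le C_\tau\ell^d\sum_{a,b}|\gamma_{ab}|^2\le C_\tau^2\ell^{2d}\|w\|_{L^2(X)}^2\le C_\tau'K^{-d}\|w\|^2_{L^2(X)}.$$
Summing over an orthonormal basis of the range of $P$ gives $\int_\Xi\|Pe^{iK\tilde\Phi}\|_{L^2(X)}^2d\xi\le C'_\tau NK^{-d}$. The integral in the lemma is therefore at most $C\tau^2+2C_\tau'NK^{-d}$. Choose $\tau$ with $C\tau^2\le\varepsilon$. ∎

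### C. LOWER BOUNDS

*Proof of Theorem V.1.*

**The phase.** Translate $x_0$ to the origin, and write $x=(x_1,x')$ and $\theta=(\theta_1,\theta')$. When $d=1$ the primed variables are absent. By (2), linear changes of $x$ and of $\theta$ give
$$\nabla_xv=e_1,\qquad\nabla_\theta v=-e_1,\qquad\nabla_{x'}\nabla_{\theta'}^\top v=I\qquad\text{at }(0,0).$$
By the implicit function theorem, near the origin the equation $v=0$ is equivalent to $\theta_1=\phi(x,\theta')$. Here $\phi\in C^{1,1}$, $\nabla_x\phi(0)=e_1$ and $\nabla_{\theta'}\phi(0)=0$.

Choose a small centered cube $X$ with $2X\subset U$, and a small centered box $\Theta'$, so that $\frac12\le\partial_1\phi\le2$ on $2X\times\Theta'$. Put
$$\Xi=[1,2]\times\Theta',\qquad\Phi(x;t,\theta')=t\,\phi(x,\theta').$$
We check that (8) holds once the boxes are small enough.

For the first inequality, let $\zeta=t\nabla_x\phi$. The ratio $\zeta'/\zeta_1$ equals $\nabla_{x'}v/\partial_1v$ evaluated at $(x,\phi(x,\theta'),\theta')$. By Lemma A.1(b), this is a $C^1$ function of $(x,\theta')$, and its $\theta'$-derivative at the origin is $I$. So for fixed $x$, the variable $\theta'$ is a uniformly Lipschitz function of $\zeta$. The same is then true of $t=\zeta_1/\partial_1\phi(x,\theta')$.

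For the second inequality, let $n=-\nabla_{\theta'}v/\partial_{\theta_1}v$, so that $\nabla_{\theta'}\phi=n(x,\phi,\theta')$. The Jacobian of $x\mapsto(v,n)(x,\theta)$ is jointly continuous and is invertible at the origin. Hence
$$|x-\tilde x|\le C\big|(v,n)(x,\theta)-(v,n)(\tilde x,\theta)\big|$$
near the origin. Take $\theta_1=\phi(x,\theta')$, and in the second term replace $\theta_1$ by $\phi(\tilde x,\theta')$. Since $(v,n)$ is Lipschitz in $\theta$, we obtain
$$|x-\tilde x|\le C|\phi(x,\theta')-\phi(\tilde x,\theta')|+C|\nabla_{\theta'}\phi(x,\theta')-\nabla_{\theta'}\phi(\tilde x,\theta')|.$$
As $\nabla_\xi\Phi=(\phi,t\nabla_{\theta'}\phi)$, this proves (8).

Take $X$ small and then $\Theta\subset\mathbb R\times\Theta'$ small. For $\theta\in\Theta$, the set $\{v>0\}\cap2X$ then has the form $\{x_1>s(x',\theta)\}$, where $|s|$ is at most a quarter of the side of $X$.

**The jump.** Let $\bar R$ be the sum of the $R_j$ over those $j$ with $b_j=\pm b_1$ near the origin. The other costates stay away from $\pm1$. By (1) and Lemma A.1(a),
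$$\mathcal AV_\theta=\tfrac12\bar R\,v_+^2+Q_\theta\quad\text{on }2X,$$
with $Q_\theta$ bounded in $C^{2+\kappa}$. Define operators of order $q$ by $\mathcal P_4=\partial_1^2\mathcal A$, $\mathcal P_3=\partial_1\mathcal A$ and $\mathcal P_2=\partial_1^2$. In the sense of distributions,
$$\mathcal P_qY_\theta^{(q)}=\Gamma_\theta\mathbf 1_{v>0}+Z_\theta, \tag{10}$$
where $\Gamma_\theta$ is uniformly Lipschitz and $Z_\theta$ is bounded in $C^\kappa$.

For $q=2,4$ we have $\Gamma_\theta=\bar R(\partial_1v)^2$. For $q=3$ we have $\Gamma_\theta=\bar R\,\partial_1v\,(b_2\cdot\nabla v)$. In that case the commutator term $\partial_1[\mathcal A,b_2\cdot\nabla]V_\theta$ involves at most three derivatives of $V_\theta$ and is part of $Z_\theta$. Changing the sign of $\mathcal P_3$ if necessary, we have $\Gamma_\theta\ge c$ on small boxes.

**The filter.** Let $\Lambda$ be a Lipschitz constant of $\phi$. Take a smooth $\omega\ge0$ of integral one, supported in the ball of radius $1/(2\Lambda)$. For large $K$, put
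$$\omega_K=K^{d-1}\omega(K\,\cdot),\qquad T_Kw=(\partial_1\omega_K*\mathcal P_qw)|_X.$$
After integration by parts, $T_K$ has a kernel of size $O(K^{d+q})$ supported within distance $C/K$ of the diagonal. Thus $T_K:L^2(U)\to L^2(X)$ has norm at most $CK^q$. It does not depend on $\theta$.

The function $\partial_1\omega_K$ has mean zero and bounded $L^1$ norm. Therefore (10) gives, uniformly on $X$,
$$y_\theta:=T_KY_\theta^{(q)}=\Gamma_\theta m_\theta+O(K^{-3/4}),$$
where
$$m_\theta(x)=(\partial_1\omega_K*\mathbf 1_{v>0})(x)=\int\omega_K\big(x_1-s(z',\theta),\,x'-z'\big)\,dz'.$$
We have $0\le m_\theta\le C$ and $\int_Xm_\theta\ge c/K$. Moreover, $|\phi(x,\theta')-\theta_1|\le1/(2K)$ on the support of $m_\theta$, which therefore has measure $O(1/K)$. In the rest of this proof, norms are taken in $L^2(X;\mathbb C)$. We conclude that $\|y_\theta\|\le CK^{-1/2}$.

**Test functions.** Put
$$\psi_\theta(x)=\int_1^2e^{iKt(\phi(x,\theta')-\theta_1)}\,dt.$$
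Since $|\psi_\theta|\le C/(1+K|\phi-\theta_1|)$ and $\partial_1\phi\ge\frac12$, we have $\|\psi_\theta\|\le CK^{-1/2}$. On the support of $m_\theta$ we have $\operatorname{Re}\psi_\theta\ge\cos1$. So for large $K$,
$$|\langle y_\theta,\psi_\theta\rangle|\ge cK^{-1}-CK^{-5/4}\ge c'K^{-1}.$$

Let $P$ be the orthogonal projection onto the complex span of $T_KE$. Write
$$\langle y_\theta,\psi_\theta\rangle=\langle y_\theta-Py_\theta,\psi_\theta\rangle+\langle y_\theta,P\psi_\theta\rangle.$$
Since $\|y_\theta-Py_\theta\|\le CK^q\operatorname{dist}_{L^2(U)}(Y^{(q)}_\theta,E)$, there is $c_0>0$ such that
$$2c_0\le CK^{q+1/2}\operatorname{dist}_{L^2(U)}(Y_\theta^{(q)},E)+K^{1/2}\|P\psi_\theta\|\qquad(\theta\in\Theta). \tag{11}$$

**Averaging over rewards.** Apply Plancherel's theorem in $\theta_1$, and then Lemma B.1. For any $\varepsilon'>0$,
$$\int_\Theta K\|P\psi_\theta\|^2d\theta\le2\pi\int_\Xi\|Pe^{iK\Phi(\cdot,\xi)}\|^2d\xi\le2\pi\big(\varepsilon'+C_{\varepsilon'}NK^{-d}\big).$$
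Choose $\varepsilon'=c_0^2\varepsilon/(4\pi)$ and $K=M_\varepsilon N^{1/d}$, with $M_\varepsilon$ so large that (11) holds and the right side above is at most $c_0^2\varepsilon$. By Markov's inequality, $K^{1/2}\|P\psi_\theta\|<c_0$ outside a set of measure at most $\varepsilon$. Outside that set, (11) bounds the distance below by $cK^{-q-1/2}$. This proves (3). ∎

*Proof of Corollary V.3.* Part (a) follows from (3) with $q=4$ and $\varepsilon<|\Theta|$.

For (b), let $\Theta_0$ be the set of $\theta$ for which $N^{9/(2d)}\operatorname{dist}(V_\theta,E_N)\to0$ in probability. By (3) and Fubini's theorem,
$$\int_\Theta\mathbb P\big(\operatorname{dist}(V_\theta,E_N)\le c_\varepsilon N^{-9/(2d)}\big)\,d\theta\le\varepsilon .$$
The integrand tends to one on $\Theta_0$. Fatou's lemma gives $|\Theta_0|\le\varepsilon$ for every $\varepsilon>0$.

For (c), choose $U$ and $\Theta$ so that $|u_2|\le1-c$ on $U\times\Theta$. On this set, $|\widehat u_2-u_2|\le C_M|\widehat\pi_2-u_2|$. Itô's formula under the policy $\widehat\pi$ gives
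$$V_\theta(x)-V_\theta^{\widehat\pi}(x)=\mathbb E_x\int_0^\infty e^{-\rho t}\sum_jR_j\big[D(u_j)-\widehat\pi_ju_j+\tfrac12\widehat\pi_j^2\big](X_t)\,dt.$$
Every bracket is nonnegative. On $U$, the bracket with $j=2$ equals $\frac12(\widehat\pi_2-u_2)^2$.

The closed-loop drift is bounded independently of the policy. By Aronson's Gaussian lower bound [25], the density of $X_t$ is at least $c$ on $\Omega$, for all $x\in\Omega$ and $t\in[1,2]$. The loss is therefore at least $c_M\|\widehat u_2-u_2\|^2_{L^2(U)}$. Now apply (3) with $q=3$. ∎

### D. CONSEQUENCES FOR THE RKHS

*Proof of Theorem VI.1.*

**Necessity.** Let $\Theta_M$ be the set of $\theta\in\Theta$ for which $V_\theta$ equals, on $\Omega$, a constant plus a function of $\mathcal H$-norm at most $M$. It is relatively closed by weak compactness. If $k$ realizes the family, then $|\Theta_M|>0$ for some $M$. Fix $\varepsilon<|\Theta_M|$.

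For continuous $k$, the restriction map $\mathcal H\to L^2(\Omega)$ is Hilbert–Schmidt, so its singular values satisfy $s_N=o(N^{-1/2})$. Let $E$ be spanned by the constants and the first $N-1$ left singular vectors. Then $\operatorname{dist}(V_\theta,E)\le Ms_N$ on $\Theta_M$. By (3), $N^{-9/(2d)}=o(N^{-1/2})$, which forces $d\le8$.

For $k\in C^{2,2}$, the functionals $w\mapsto\mathcal Aw(x)$ are bounded on $\mathcal H$, uniformly in $x\in\Omega$. Thus $\mathcal A:\mathcal H\to L^2(\Omega)$ is Hilbert–Schmidt. Since $\mathcal A$ annihilates constants, the same argument with $q=2$ gives $N^{-5/(2d)}=o(N^{-1/2})$, so $d\le4$.

Finally, take for $E$ the range of $\widehat A$, which has dimension at most $N$. Then $\operatorname{dist}(\mathcal AV_\theta,E)\le M\delta$ on $\Theta_M$, and (3) gives the lower bound in (c).

**Sufficiency.** By Theorem V.2, $\chi V\in H^y$ for all $y<9/2$. We can choose such a $y$ with $y>d/2$ when $d\le8$, and with $y>2+d/2$ when $d\le4$.

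In the second case put $t=y-2>d/2$, and use the grid design with spacing $h\asymp N^{-1/d}$. As the regularization tends to zero, $\widehat A\to I\mathcal A$ and $\widehat B_j\to I\mathcal B_j$ in operator norm. This holds because the $m+1$ actions at each state determine all components of the regression target.

To bound the interpolation error for $w\in H^t$, we use band-limited interpolation as in [26]. Let $w_h$ interpolate $w$ on the infinite grid and have spectrum in $[-\pi/h,\pi/h]^d$. Poisson summation, the Cauchy–Schwarz inequality and $\sum_{n\ne0}|n|^{-2t}<\infty$ give
$$\|w-w_h\|_{L^2}\le Ch^t\|w\|_{H^t},\qquad\|w_h\|_{H^y}\le Ch^{t-y}\|w\|_{H^t}.$$
Since $Iw=Iw_h$, estimate (7) yields $\|w-Iw\|\le Ch^t\|w\|_{H^t}$. Both $\mathcal A$ and $\mathcal B_j$ are bounded from $H^y$ to $H^t$. Hence $\delta\le Ch^{y-2}$ for sufficiently small regularization. ∎

*Proof of Theorem VI.2.* By coverage and density, the closure $\mathcal Y$ of the range of $S$ is the space of action-affine functions in $L^2_\eta$. It is isomorphic to $L^2(\Omega)^{1+m}$ and contains the range of $\mathcal G$.

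Put $L=SS^*$ on $\mathcal Y$. Condition (RC) states that $\|\mathcal G^*z\|_{\mathcal H}\le C\|L^{\alpha/2}z\|_{\mathcal Y}$ for $z$ in the range of $S$, and hence for all $z\in\mathcal Y$. By Douglas's lemma [27], this is equivalent to $\operatorname{ran}\mathcal G\subset\operatorname{ran}L^{\alpha/2}$.

We have $\operatorname{ran}L^{1/2}=\operatorname{ran}S=(\mathcal H|_\Omega)^{1+m}$. For $0<\alpha\le1$, the range of $L^{\alpha/2}$ is the complex interpolation space $[\mathcal Y,\operatorname{ran}L^{1/2}]_\alpha$. Thus, for these $\alpha$,
$$\text{(RC)}\iff\mathcal Aw,\ \mathcal B_jw\in[L^2(\Omega),\mathcal H|_\Omega]_\alpha\quad\text{for all }w\in\mathcal H\text{ and all }j. \tag{12}$$
Condition (RC) for one exponent implies it for all smaller ones, so we may assume $\alpha\le1$.

Let $y^*=\sup\{y:\mathcal H|_\Omega\subset H^y_{\rm loc}(\Omega)\}$. Since $k\in C^{2,2}$, we have $y^*\ge2$. For a single reward, the derivation of (10) uses only the switching point. It shows that $\partial_1^2\mathcal AV$ jumps on every line parallel to $e_1$ near $x_0$. A function in $H^t_{\rm loc}$ with $t>1/2$ has a continuous version on almost every such line. Realizability therefore gives $y^*\le9/2$.

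Let $0<y<y^*$ and $\chi\in C_c^\infty(\Omega)$. Multiplication by $\chi$ is bounded on $L^2$. By the closed graph theorem, it is also bounded from $\mathcal H|_\Omega$ to $H^y$. Interpolation and (12) give $\mathcal Aw\in H^{\alpha y}_{\rm loc}$ for every $w\in\mathcal H$. Interior elliptic regularity then gives $w\in H_{\rm loc}^{\alpha y+2}$. Letting $y\uparrow y^*$, we find $\alpha y^*+2\le y^*$, and so
$$\alpha\le1-\frac2{y^*}\le\frac59 .$$

Conversely, let $d\le4$ and take the Matérn kernel of order $y\in(2+d/2,\,9/2)$. Then $[L^2(\Omega),H^y(\Omega)]_\alpha=H^{\alpha y}(\Omega)$, so (12) holds with $\alpha=1-2/y$. This exponent tends to $5/9$ as $y\uparrow9/2$. ∎
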